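# When the Rounds Differ: Budgets and the Limits of Futility in Robust Mechanism Design

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we ask whether dynamics remain futile in robust mechanism design when the rounds are not copies of one game. Balseiro, Kim and Russo (2021) show that a principal who does not know the agent's shock distribution can often minimize her worst-case regret by repeating a single-round mechanism. Their electronic companion (Balseiro et al., 2019) extends this to arbitrary shock processes and to the sale of several goods. The lower bounds place the same shock in every round, or on every good, and so use the fact that these are alike. For selling, this symmetry is known to be unnecessary (Carroll, 2017; Koçyiğit et al., 2022).

Without money the answer is different, and it depends on the *order* of the rounds. Take the resource allocation problem of Balseiro et al., and let the costs of the $T$ rounds be evenly spaced in $(0,1)$. Measure regret against the first best, over arbitrary shock processes. If the costs fall over time, a static mechanism is optimal and the minimax regret is about $T/6$. If the same costs rise, dynamics reduce it to about $T/8$.

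In Section 2, we solve the problem exactly for every sequence of games in a broad class in which the principal bears the cost of what the agent receives. Outcomes may be multidimensional and costs nonlinear. A single spending budget is optimal among all dynamic mechanisms, and the minimax regret is the value of a one-dimensional optimization over supermartingales. In Section 3, we give a necessary and sufficient condition for futility and show that dynamics can at most halve the regret. Section 4 contains applications. Section 5 treats other shock processes, another benchmark, and publicly drawn games, for which futility fails even in an i.i.d. environment. Finally, Section 6 relates the results to earlier work.

## 2 A Minimax Theorem for Sequences of Games

The game of Round $t\in\{1,\dots,T\}$ has three ingredients:

- a compact metric outcome space $\Omega_t$, containing a no-interaction outcome $\emptyset$;
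- a continuous cost $c_t:\Omega_t\to[0,\infty)$ with $c_t(\emptyset)=0$;
- a shock space $\Theta_t$, which is a sup-norm compact set of continuous functions $\theta:\Omega_t\to\mathbb R$ with $\theta(\emptyset)=0$.

The agent's utility is $\theta(\omega)$ and the principal's is $\theta(\omega)-c_t(\omega)$. Both add across rounds. For a lottery $z\in\Delta(\Omega_t)$, we write $\theta(z)$ and $c_t(z)$ for the expectations. Let $M$ bound all costs and all $|\theta(\omega)|$.

**Assumption 1.** *For every $t$, we have $\Theta_t\neq\{0\}$, and $\lambda\theta\in\Theta_t$ for all $\theta\in\Theta_t$ and $\lambda\in[0,1]$.*

The assumption says that the principal can never rule out that the stakes are small. The resource allocation problem is the case $\Omega_t=\{0,1\}$, with the value of the good in $[0,1]$.

The principal knows the games. The agent also knows the shock process $F\in\Delta(\Theta_1\times\dots\times\Theta_T)$, which is arbitrary. The principal commits to a dynamic mechanism $A$ with arbitrary message spaces and measurable, possibly randomized, rules. In Round 0, the agent sends a message or quits, in which case all outcomes are $\emptyset$. In Round $t$, he privately observes $\theta_t$, sends a message, and sees the outcome $\omega_t$ that $A$ selects from the history of messages and outcomes. We consider mechanisms in which best responses exist. Our results hold however the agent chooses among them.

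For any continuous $\theta$, let $g_t(\theta)=\max_{\omega}\{\theta(\omega)-c_t(\omega)\}$. We use the first-best benchmark $\mathrm{FB}(F)=\mathbb E\sum_t g_t(\theta_t)$, which is $\bar u(F^T)$ in Balseiro et al. (2019, Appendix A.2). With the agent best responding,

$$\mathrm{Regret}(A,F)=\mathrm{FB}(F)-\mathbb E\sum_{t}\big[\theta_t(\omega_t)-c_t(\omega_t)\big],\qquad \mathrm{Regret}(T)=\inf_A\sup_F\mathrm{Regret}(A,F).$$

The *budget mechanism* with budget $b$ gives the agent an account with initial balance $b$. In Round $t$, he picks any lottery $z$ whose expected cost $c_t(z)$ does not exceed the balance. The outcome is drawn from $z$ and the account is charged $c_t(z)$. Best responses exist by backward induction, because the set of affordable lotteries is compact and varies continuously with the balance.

Each game enters the answer only through a function of one variable. Define

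$$\ell_t(\theta,p)=p\,g_t(\theta)-g_t(p\theta)\quad(p\ge0),\qquad k_t(p)=\max_{\theta\in\Theta_t}\ell_t(\theta,p)\quad(0\le p\le1).$$

Since $g_t$ is convex and $g_t(0)=0$, the function $\ell_t(\theta,\cdot)$ is concave and vanishes at $0$ and $1$. It is therefore nonnegative on $[0,1]$ and nonpositive on $[1,\infty)$. Since $g_t$ is Lipschitz, $\ell_t$ and $k_t$ are continuous.

For continuous $f$ on $[0,1]$, let $\operatorname{env}f$ be its smallest concave nondecreasing majorant. Set

$$K_{T+1}=0,\qquad K_t=\operatorname{env}(k_t+K_{t+1}),\qquad R=K_1(1). \tag{1}$$

**Theorem 1.** *Suppose Assumption 1 holds. Then*

$$\mathrm{Regret}(T)=\sup_F\inf_A\mathrm{Regret}(A,F)=R=\max_{(p_t)}\ \mathbb E\sum_{t=1}^T k_t(p_t), \tag{2}$$

*where the maximum is over supermartingales with values in $[0,1]$. The budget mechanism with budget $R$ is optimal.*

Thus the optimal budget equals the minimax regret. The first equality says that knowing the shock process would not improve the principal's worst case.

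In the worst case, the agent's needs are genuine until a random time and negligible afterwards. The number $p_t$ is the conditional probability that they are still genuine in Round $t$. An agent whose needs have faded can go on imitating one whose needs persist, and this is why the direction of time matters.

We prove the theorem through two lemmas.

**Lemma 2.** *In the budget mechanism with budget $R$, the agent has a strategy, not depending on $F$, whose lotteries satisfy $\sum_t\theta_t(z_t)\ge\sum_tg_t(\theta_t)$ for every shock sequence.*

**Lemma 3.** *Suppose Assumption 1 holds. For every $\delta>0$, there is a finitely supported $F$ such that $\mathrm{Regret}(A,F)\ge R-\delta$ for every mechanism $A$ and every best response.*

### 2.1 Proof of Theorem 1

We first prove the last equality in (2), without using the lemmas. The convex hull of the graph of a continuous $f$ is compact, and each point of its upper boundary is a mixture of at most two points of the graph. Hence $\operatorname{env}f$ is continuous, and

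$$(\operatorname{env}f)(p)=\max\{\mathbb Ef(P):\ P\in[0,1]\text{ takes at most two values},\ \mathbb EP\le p\}. \tag{3}$$

Take any supermartingale in $[0,1]$ and put $p_0=1$. By (1), Jensen's inequality and monotonicity,

$$\mathbb E[k_t(p_t)+K_{t+1}(p_t)]\le\mathbb EK_t(p_t)\le\mathbb EK_t(p_{t-1}).$$

Summing over $t$ gives $\mathbb E\sum_tk_t(p_t)\le R$. Equality holds if each $p_t$ is drawn from a maximizer in (3) for $f=k_t+K_{t+1}$ and $p=p_{t-1}$. In particular, the maximum is attained on a finite tree.

Now consider the budget mechanism with budget $R$. By Lemma 2, any best response gives the agent expected utility at least $\mathrm{FB}(F)$. The regret is therefore at most the expected total cost. This equals the expected total charge, which is at most $R$. Lemma 3 gives $\sup_F\inf_A\mathrm{Regret}(A,F)\ge R$, and the theorem follows because $\sup\inf\le\inf\sup$. $\square$

### 2.2 Proof of Lemma 2

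We build a potential $W_t(a)$. It is a balance that suffices from Round $t$ onward when the agent's accumulated value exceeds the accumulated first best by $a$.

**Step 1.** Extend $K_t$ to $[0,\infty)$ by setting $K_t(p)=K_t(1)$ for $p>1$. The extension is concave and nondecreasing, and

$$\ell_t(\theta,p)+K_{t+1}(p)\le K_t(p)\qquad\text{for all }\theta\in\Theta_t,\ p\ge0. \tag{4}$$

For $p\le1$, this follows from (1). For $p>1$, it follows from $\ell_t(\theta,p)\le0$ and $K_{t+1}(1)\le K_t(1)$. Define

$$W_t(a)=\sup_{p\ge0}\{K_t(p)-pa\}.$$

This function is nonnegative, continuous on $[0,\infty)$, and equal to $+\infty$ for $a<0$. Also, $W_1(0)=R$.

**Step 2.** Fix $a\ge0$ and $\theta\in\Theta_t$. The expression

$$c_t(z)+K_{t+1}(p)-p\big(a+\theta(z)-g_t(\theta)\big)$$

is concave in $p\geq 0$. It is affine and continuous in $z$ on the weak* compact convex set $\Delta(\Omega_t)$. By the minimax theorem of Fan (1953, Theorem 2), the minimum over $z$ and the supremum over $p$ can be exchanged. Using $\min_z\{c_t(z)-p\theta(z)\}=-g_t(p\theta)$ and (4), we obtain

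$$\min_z\big\{c_t(z)+W_{t+1}\big(a+\theta(z)-g_t(\theta)\big)\big\}=\sup_{p\ge0}\{\ell_t(\theta,p)+K_{t+1}(p)-pa\}\le W_t(a). \tag{5}$$

The lotteries whose objective on the left is at most $W_t(a)$ form a nonempty compact-valued correspondence in $(a,\theta)$ with closed graph. It therefore has a measurable selection.

**Step 3.** Let $a_1=0$. In Round $t$, the agent picks the lottery $z_t$ selected at $(a_t,\theta_t)$ and sets $a_{t+1}=a_t+\theta_t(z_t)-g_t(\theta_t)$. His initial balance is $b_1=W_1(a_1)$. If $b_t\ge W_t(a_t)$, then

$$b_{t+1}=b_t-c_t(z_t)\ge W_{t+1}(a_{t+1})\ge0.$$

So $z_t$ is affordable. Moreover, $W_{t+1}(a_{t+1})$ is finite, so $a_{t+1}\ge0$. By induction $a_{T+1}\ge0$, which is the claim. $\square$

### 2.3 Proof of Lemma 3

We turn an optimal supermartingale into a shock process, and then use a single incentive constraint. Fix $\epsilon\in(0,1)$.

**Step 1.** Take an optimal supermartingale on a finite tree. Let $N_t$ be the node visited at depth $t$, and let $\pi(n)>0$ be the probability of node $n$. Let $p(n)$ be the value at $n$, with value $1$ at the root.

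At each node of depth $t\ge1$, choose $X(n)\in\Theta_t$ attaining $k_t(p(n))$. We may take $X(n)\ne0$, since if the zero shock attains the maximum, then every shock does. Write $p_t=p(N_t)$ and $X_t=X(N_t)$.

We make two small perturbations. First, replace $p(n)$ by $\gamma+(1-2\gamma)p(n)$ at all nodes except the root. This preserves the supermartingale property and puts these values in $(0,1)$. Second, multiply each $X(n)$ by a factor in $(1-\gamma,1)$ so that, at each depth, all the shocks $X(n)$ and $\epsilon p(n)X(n)$ are distinct. This requires the factors to avoid only finitely many hyperplanes. For small $\gamma>0$, continuity gives

$$\mathbb E\sum_t\ell_t(X_t,p_t)\ge R-\epsilon. \tag{6}$$

**Step 2.** We construct indicators $1=I_0\ge I_1\ge\dots\ge I_T$ jointly with the path, so that

$$\Pr(N_t=n,\ I_t=1)=\pi(n)p(n),\qquad \Pr(N_t=n,\ I_t=0)=\pi(n)(1-p(n)). \tag{7}$$

Suppose $N_{t-1}=n$. Let $\pi(n'|n)$ be the transition probabilities of the tree, and put $\bar p=\sum_{n'}\pi(n'|n)p(n')$. Then $0<\bar p<1$ and $\bar p\le p(n)$.

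If $I_{t-1}=1$, set $I_t=1$ with probability $\bar p/p(n)$. In all other cases, set $I_t=0$. Then move to the child $n'$ with probability

$$\pi(n'|n)\frac{p(n')}{\bar p}\quad\text{if }I_t=1,\qquad\qquad\pi(n'|n)\frac{1-p(n')}{1-\bar p}\quad\text{if }I_t=0.$$

If (7) holds at depth $t-1$, the events $\{N_{t-1}=n,I_t=1\}$ and $\{N_{t-1}=n,I_t=0\}$ have probabilities $\pi(n)\bar p$ and $\pi(n)(1-\bar p)$. Hence (7) holds at depth $t$.

Let $F$ be the law of the shocks

$$\theta_t=\begin{cases}X_t&\text{if }I_t=1,\\ \epsilon p_tX_t&\text{if }I_t=0.\end{cases}$$

They lie in $\Theta_t$ by Assumption 1. By Step 1, the agent can recover $X_t$ from $\theta_t$.

**Step 3.** Fix a mechanism and a best response to $F$. Let $\xi$ collect the randomization of both parties, which is independent of the nodes and indicators. Then $\omega_t=f_t(\theta_1,\dots,\theta_t,\xi)$ for some measurable $f_t$.

The agent could instead run the same strategy as if his shocks were $X_1,X_2,\dots$. This yields the outcomes $\hat\omega_t=f_t(X_1,\dots,X_t,\xi)$. If $I_t=1$, the two shock histories agree through Round $t$, so $\hat\omega_t=\omega_t$. Consequently, whatever the value of $I_t$,

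$$\theta_t(\omega_t)-\theta_t(\hat\omega_t)=\epsilon p_t\big[X_t(\omega_t)-X_t(\hat\omega_t)\big].$$

It follows that

$$\begin{aligned}
\mathbb E\sum_tp_tX_t(\omega_t)&\ge\mathbb E\sum_tp_tX_t(\hat\omega_t)\\
&=\mathbb E\sum_tI_tX_t(\hat\omega_t)\\
&=\mathbb E\sum_tI_t\theta_t(\omega_t)\\
&\ge\mathbb E\sum_t\theta_t(\omega_t)-\epsilon MT.
\end{aligned}$$

The first step holds because the deviation is unprofitable. The second holds because $X_t(\hat\omega_t)$ is a function of $(N_t,\xi)$, and $\mathbb E[I_t\mid N_t,\xi]=p_t$ by (7). The third uses $\hat\omega_t=\omega_t$ and $\theta_t=X_t$ when $I_t=1$. The last uses $|\theta_t|\le\epsilon M$ when $I_t=0$.

Subtracting the expected cost, we find that the principal's utility is at most

$$\mathbb E\sum_t\big[p_tX_t(\omega_t)-c_t(\omega_t)\big]+\epsilon MT\le\mathbb E\sum_tg_t(p_tX_t)+\epsilon MT.$$

On the other hand, $g_t\ge0$ on $\Theta_t$, so

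$$\mathrm{FB}(F)\ge\mathbb E\sum_tI_tg_t(X_t)=\mathbb E\sum_tp_tg_t(X_t).$$

By (6), the regret is at least $R-\epsilon(1+MT)$. Taking $\epsilon$ small proves the lemma. $\square$

## 3 When Dynamics Are Futile

We now compare the optimal budget with mechanisms that treat the rounds separately. By Theorem 1 with one round, the game of Round $t$ on its own has minimax regret

$$\widehat{\mathrm{Regret}}_t=\max_{p\in[0,1]}k_t(p).$$

We call the maximizers of $k_t$ the *critical probabilities* of that game.

A mechanism is *static* if in each round it offers a fixed compact menu of lotteries that includes $\emptyset$. The menu may depend on the round but not on the history. Dynamics are *futile* if a static mechanism attains $\mathrm{Regret}(T)$.

**Theorem 4.** *Suppose Assumption 1 holds.*

1. *The smallest worst-case regret of a static mechanism is $\sum_t\widehat{\mathrm{Regret}}_t$. The same is true if nature is restricted to deterministic shock sequences.*
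2. *Dynamics are futile if and only if one can choose a critical probability $p_t$ for each round so that $p_1\ge p_2\ge\dots\ge p_T$.*
3. *We always have $\mathrm{Regret}(T)\ge\frac12\sum_t\widehat{\mathrm{Regret}}_t$. The constant $\frac12$ is best possible, already for $T=2$.*

Identical games admit a constant choice in Part 2, which recovers the futility result of Balseiro et al. within this class. When the critical probabilities are unique, a single increase from one round to the next makes every static mechanism suboptimal.

*Proof.* *Part 1.* A separate budget $\widehat{\mathrm{Regret}}_t$ in each round guarantees the sum, by Lemma 2 applied to each round.

Conversely, fix a static mechanism. A best response picks a favorite lottery in every round. Let $r_t(\theta)$ be the regret in Round $t$ at shock $\theta$ when ties are broken for the principal. Lemma 3 with one round shows that $\sup_\theta r_t(\theta)\ge\widehat{\mathrm{Regret}}_t$. A deterministic sequence has regret at least $\sum_tr_t(\theta_t)$, and its entries can be chosen separately.

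*Part 2.* A nonincreasing sequence is a supermartingale. So if such a choice exists, (2) gives $R=\sum_t\max_pk_t(p)$.

Conversely, suppose this equality holds, and take an optimal supermartingale on a finite tree. Its value at every node of depth $t$ must maximize $k_t$. Every non-terminal node has a child whose value is no larger than its own. Following such children gives the required sequence.

*Part 3.* A nonnegative concave function on $[0,1]$ is at least half its maximum at the point $\frac12$. Applying this to each $\ell_t(\theta,\cdot)$ gives $k_t(\frac12)\ge\frac12\widehat{\mathrm{Regret}}_t$. Now take $p_t\equiv\frac12$ in (2). The example after Proposition 5 shows that the constant is best possible. $\square$

## 4 Applications

In Section 4.1, we solve the resource allocation problem with changing costs. In Section 4.2, we consider divisible resources and multiple goods.

### 4.1 Resource Allocation with Changing Costs

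In Round $t$, the principal can supply one good at cost $c_t\in(0,1)$, and the agent values it at $\theta_t\in[0,1]$. For $p\le1$, the expression $p(\theta-c_t)^+-(p\theta-c_t)^+$ is nondecreasing in $\theta$. Hence

$$k_t(p)=\min\{p,c_t\}-pc_t. \tag{8}$$

The unique critical probability is $c_t$, and $\widehat{\mathrm{Regret}}_t=c_t(1-c_t)$. The single-round budget buys the good with probability $1-c_t$, as in Balseiro et al. (2021).

**Proposition 5.** *In this problem,*

$$\begin{aligned}
\mathrm{Regret}(T)&=\max_{1\ge p_1\ge\dots\ge p_T\ge0}\ \sum_tk_t(p_t)\\
&=\min\Big\{\sum_tc_tx_t:\ x\in[0,1]^T,\ \sum_{s\le t}x_s\ge\sum_{s\le t}(1-c_s)\text{ for all }t\Big\}.
\end{aligned}$$

*Dynamics are futile if and only if $c_1\ge\dots\ge c_T$. If $c_1\le\dots\le c_T$, then $\mathrm{Regret}(T)=\max_p\sum_tk_t(p)$.*

The optimal budget is thus the cost of the cheapest supply schedule that never falls behind the static one. Supply can be moved earlier but not later, so savings are possible exactly when a cheap round precedes a more expensive one.

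*Proof.* Each $k_t$ is concave, so replacing $p_t$ by $\mathbb Ep_t$ does not lower the objective in (2). This proves the first equality.

For the second, attach multipliers $\lambda_t\ge0$ to the constraints of the linear program and put $p_t=\sum_{s\ge t}\lambda_s$. Minimizing the Lagrangian over $x\in[0,1]^T$ gives

$$\sum_t\big[p_t(1-c_t)-(p_t-c_t)^+\big]=\sum_t\big[\min\{p_t,c_t\}-p_tc_t\big].$$

Truncating each $p_t$ at $1$ preserves monotonicity and does not lower this sum. Linear programming duality gives the equality. The futility criterion is Theorem 4.

Finally, let the costs be nondecreasing and $(p_t)$ nonincreasing. Consider the closed intervals with endpoints $p_t$ and $c_t$. Any two of them intersect, since $c_s\le c_t$ and $p_s\ge p_t$ for $s<t$. So all of them contain a common point $q$. As $k_t$ is concave with its peak at $c_t$, we have $k_t(q)\ge k_t(p_t)$ for every $t$. $\square$

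For $(c_1,c_2)=(\delta,1-\delta)$ with $\delta<\frac12$, we have $k_1(p)+k_2(p)\le\delta(1-p)+\delta p=\delta$, with equality at $p=\frac12$. The minimax regret is $\delta$, while the static regret is $2\delta(1-\delta)$. The ratio tends to $\frac12$ as $\delta\to0$, which completes the proof of Theorem 4.

For $c_t=t/(T+1)$, the identity $\int_0^1(\min\{p,c\}-pc)\,dc=p(1-p)/2$ gives $\mathrm{Regret}(T)=T/8+O(1)$. In the reverse order, the minimax regret is $\sum_tc_t(1-c_t)=T/6+O(1)$.

### 4.2 Divisible Resources and Multiple Goods

**Divisible resources.** Let the agent value a quantity $q$ at $\theta q$, with $\theta\in[0,1]$. Let the cost be $w_tq^{r_t}$, with $w_t>0$ and $r_t>1$, and let the capacity exceed the efficient quantity at $\theta=1$.

Then $g_t(\theta)$ is proportional to $\theta^{r_t/(r_t-1)}$, so $k_t(p)$ is proportional to $p-p^{r_t/(r_t-1)}$. The critical probability is $(1-1/r_t)^{r_t-1}$, which strictly decreases in $r_t$. Dynamics are therefore futile if and only if $r_1\le\dots\le r_T$, whatever the cost levels $w_t$.

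**Additive goods.** Suppose a single round has $n$ goods, with additive values in $[0,1]$ and additive costs $c^1,\dots,c^n\in(0,1)$. The minimax regret is

$$\max_p\sum_i\big(\min\{p,c^i\}-pc^i\big).$$

This is strictly below $\sum_ic^i(1-c^i)$ unless all the costs are equal. Treating goods separately is optimal for a seller (Balseiro et al., 2019, Theorem EC.4), but without money it is optimal only in the symmetric case.

**Substitutes.** The supermartingale in (2) cannot always be taken deterministic. Let Round 1 have one good with value in $[0,2]$ and cost $1$. In Round 2, at most one of two goods can be supplied. Their values lie in $[0,1]$ and $[0,2]$, and their costs are $\frac14$ and $\frac32$. In computing $k_2$, it is best to give value zero to the good that is not efficient. Thus

$$k_1(p)=\min\{p,1-p\},\qquad k_2(p)=\max\Big\{\min\big\{\tfrac{3p}4,\tfrac{1-p}4\big\},\ \min\big\{\tfrac p2,\tfrac{3(1-p)}2\big\}\Big\}.$$

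A deterministic pair $p_1\ge p_2$ yields at most $\frac12+\frac14$ if $p_2\le\frac12$, and at most $(1-p_2)+p_2/2<\frac34$ otherwise. Taking $p_1=\frac12$ and $p_2$ uniform on $\{\frac14,\frac34\}$ yields $\frac{25}{32}>\frac34$.

## 5 Extensions

We first restrict the shock process, which shows why the order of the rounds matters, and compare benchmarks. We then let the games be drawn publicly at random. Assumption 1 is in force throughout, and the proofs are in Appendix A.

### 5.1 Other Shock Processes and Benchmarks

Define

$$R_0=\max_{p\in[0,1]}\sum_tk_t(p).$$

This quantity does not depend on the order of the games. By (2) and the proof of Theorem 4, $R_0\le R\le2R_0$.

Let $\mathrm{Regret}^{\mathrm{OPT}}(T)$ be the minimax regret when $\mathrm{FB}(F)$ is replaced by the best utility of a principal who knows $F$ but does not see the shocks. This is the main benchmark of Balseiro et al.

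**Proposition 6.**

1. *If the shock sequence is deterministic, so that the agent knows it in advance, the minimax regret is $R_0$, and the budget $R_0$ is optimal.*
2. *If the shocks are independent across rounds, the minimax regret lies between $R_0$ and $R_0+M(3+\sqrt{T\ln T})$.*
3. *For arbitrary shock processes, $R_0\le\mathrm{Regret}^{\mathrm{OPT}}(T)\le R$. Under this benchmark, the best static mechanism still has worst-case regret $\sum_t\widehat{\mathrm{Regret}}_t$.*

An effect of order that is linear in $T$ therefore requires serially correlated shocks that the agent learns gradually.

By Part 3, whenever the condition in Theorem 4 fails, dynamics help under both benchmarks. When $R_0=R$, as with rising costs in Section 4.1, the same budget is exactly optimal under both. We do not determine $\mathrm{Regret}^{\mathrm{OPT}}(T)$ when $R_0<R$. In particular, futility under falling costs is proved only for the first-best benchmark.

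### 5.2 Publicly Drawn Games

Suppose the game of Round $t$ is selected from a finite list by a public draw $J_t$ at the start of the round. The draw equals $j$ with known probability $h_t^j>0$, independently of the past. The shock process specifies an arbitrary law for $\theta_t$ given $J_1,\dots,J_t$ and the earlier shocks.

Let $k_t^j$ be the function associated with game $j$, and replace (1) by

$$K_{T+1}=0,\qquad K_t^j=\operatorname{env}(k_t^j+K_{t+1}),\qquad K_t=\sum_jh_t^jK_t^j. \tag{9}$$

An *insured budget* is a budget mechanism with one more option. Before each draw, the agent may exchange his balance $b$ for contingent balances $b^j\ge0$ with $\sum_jh_t^jb^j\le b$.

**Theorem 7.** *With publicly drawn games, the minimax regret is $K_1(1)$ as defined by (9), and the insured budget of that size is optimal.*

*In particular, consider resource allocation with i.i.d. public costs that have finite support in $(0,1)$, and let $\kappa=\max_p\mathbb E[\min\{p,c\}-pc]$. Then*

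$$T\kappa\le\mathrm{Regret}(T)\le T\kappa+1.$$

*The best mechanism that repeats a cost-contingent menu has worst-case regret $T\,\mathbb E[c(1-c)]$, and $\kappa<\mathbb E[c(1-c)]$ unless the cost is constant.*

Any such randomness in the public cost thus makes dynamics worth an amount linear in $T$. Insurance alone does not produce this gain, since for $T=1$ the minimax regret is $\mathbb E[c(1-c)]$. The proof also shows that the linear gain over repeated menus persists if the pairs $(c_t,\theta_t)$ must be i.i.d., under either benchmark.

## 6 Connections to Earlier Work

The closest work is Balseiro et al. (2019, 2021). We take from it the model, the benchmarks, and the solution of the single-good problem with constant cost. That solution already rests on an agent with negligible value who imitates one with high value. Lemma 3 makes this imitation dynamic, and replaces their reduction to constant shock sequences. With transfers, Carroll (2017) shows that separate screening is maximin optimal given the marginal distributions, and Koçyiğit et al. (2022) show that separate selling minimizes worst-case regret.

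That linking decisions can substitute for money is due to Jackson and Sonnenschein (2007), whose quotas are calibrated to a known distribution. Guo and Hörner (2020) solve a single-good allocation problem for a known two-state Markov process. Blanchard and Jaillet (2024) study rates of convergence to efficiency with several agents and known distributions.

Budgets are also familiar. Frankel (2014) shows that quotas and budgets can be maximin optimal when the principal has a prior over states but not over the agent's preferences. Our proof that a budget suffices shares his idea of a constraint under which the agent's own optimization serves the principal. Malenko (2019) derives a spending account in a Bayesian model of capital budgeting. Guo and Shmaya (2023) and He et al. (2026) study minimax regret in one-shot project choice and delegation.

In our problem, the principal has no prior over the shocks and the decisions are sequential and heterogeneous. To our knowledge, the exact minimax optimality of budgets in this setting, formula (2), and the resulting criterion for futility are new.

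Two tools in the proofs are classical. Optimizing over martingales by concave envelopes goes back to Aumann and Maschler (1995). Step 2 of Lemma 3 is a finite version of the construction of a random time with a prescribed conditional survival process (see Jeanblanc and Song, 2011).

## References

R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.

S. R. Balseiro, A. Kim, and D. Russo. Electronic companion to "On the futility of dynamics in robust mechanism design." September 2019.

S. R. Balseiro, A. Kim, and D. Russo. On the futility of dynamics in robust mechanism design. *Operations Research*, 69(6):1767–1783, 2021.

M. Blanchard and P. Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066, 2024.

G. Carroll. Robustness and separation in multidimensional screening. *Econometrica*, 85(2):453–488, 2017.

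K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1):42–47, 1953.

A. Frankel. Aligned delegation. *American Economic Review*, 104(1):66–83, 2014.

Y. Guo and J. Hörner. Dynamic allocation without money. Working paper, 2020.

Y. Guo and E. Shmaya. Regret-minimizing project choice. *Econometrica*, 91(5), 2023.

W. He, F. Li, J. Li, T. McGovern, J. B. Napp, H. Ye, and W. Zheng. Delegation without priors. arXiv:2609.35156, 2026.

M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 75(1):241–257, 2007.

M. Jeanblanc and S. Song. Random times with given survival probability and their $\mathbb F$-martingale decomposition formula. *Stochastic Processes and their Applications*, 121(6), 2011.

Ç. Koçyiğit, N. Rujeerapaiboon, and D. Kuhn. Robust multidimensional pricing: Separation without regret. *Mathematical Programming*, 196, 2022.

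A. Malenko. Optimal dynamic capital budgeting. *Review of Economic Studies*, 86(4), 2019.

R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

## A Additional Materials for Section 5

### A.1 Proof of Proposition 6

*Part 1.* Form a single-round game with outcome space $\prod_t\Omega_t$, cost $\sum_tc_t$, and shocks $\sum_t\theta_t$ with $\theta_t\in\Theta_t$. It satisfies Assumption 1. Its function $k$ is $\sum_tk_t$, so its minimax regret is $R_0$.

By Lemma 2, every shock sequence admits a lottery with cost at most $R_0$ and value at least $\sum_tg_t(\theta_t)$. An agent who knows the sequence can buy the marginals of this lottery one round at a time. So the budget $R_0$ has regret at most $R_0$.

Conversely, let $\mu$ be the finitely supported distribution that Lemma 3 provides for this single-round game. Fix a dynamic mechanism $A$. For each sequence $\theta$ in the support of $\mu$, let $z_\theta$ be the law of the outcomes when the agent best responds to the deterministic process $\theta$.

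This agent could also have produced any $z_{\theta'}$, or quit. So picking $z_\theta$ is a best response in the single-round mechanism whose menu consists of these lotteries and $\emptyset$. Lemma 3 gives $\int\mathrm{Regret}(A,\theta)\,d\mu(\theta)\ge R_0-\delta$, and $\delta>0$ is arbitrary.

*Part 2.* Deterministic shocks are independent, so the lower bound follows from Part 1.

For the upper bound, fix a product distribution $F$. Let $Z\subset\mathbb R^2$ be the closure of the set of pairs $(y,s)$ of expected total value and expected total cost generated by measurable rules $\theta_t\mapsto z_t(\theta_t)$. This set is compact and convex, and $\max_Z(py-s)=\mathbb E\sum_tg_t(p\theta_t)$. The minimax theorem gives

$$\min_{(y,s)\in Z}\ \sup_{p\ge0}\{s+p(\mathrm{FB}(F)-y)\}=\sup_{p\ge0}\ \mathbb E\sum_t\ell_t(\theta_t,p)\le R_0.$$

So some point of $Z$ has $y\ge\mathrm{FB}(F)$ and $s\le R_0$. Hence there are rules with expected value at least $\mathrm{FB}(F)-M$ and expected cost at most $R_0+M$.

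Offer the budget $b=R_0+M+M\sqrt{T\ln T}$. The charges under these rules are independent and lie in $[0,M]$. By Hoeffding's inequality, their sum exceeds $b$ with probability at most $T^{-2}$.

The agent can follow the rules until a lottery is unaffordable and choose $\emptyset$ thereafter. This earns at least $\mathrm{FB}(F)-M-MT\cdot T^{-2}\ge\mathrm{FB}(F)-2M$. A best response earns no less, so the regret is at most $b+2M$.

*Part 3.* The new benchmark is at most $\mathrm{FB}(F)$, which gives both upper bounds. It equals $\mathrm{FB}(F)$ for deterministic sequences, because the principal can then offer the efficient outcomes. The lower bounds follow from Part 1 above and Part 1 of Theorem 4. $\square$

### A.2 Proof of Theorem 7

**Upper bound.** Extend $K_t^j$ and $K_t$ as constants beyond $1$, and define $W_t^j$ and $W_t$ from them as in Section 2.2. We claim that for every $a\ge0$ there are $a^j\ge0$ with

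$$\sum_jh_t^ja^j=a,\qquad\sum_jh_t^jW_t^j(a^j)=W_t(a). \tag{10}$$

Let $p$ maximize $K_t(p)-pa$ on $[0,\infty)$, so that $a$ is a supergradient of $K_t$ at $p$. For concave functions with common domain $[0,\infty)$, the superdifferential of a sum is the sum of the superdifferentials (Rockafellar, 1970, Theorem 23.8). Thus $a=\sum_jh_t^ja^j$, where $a^j$ is a supergradient of $K_t^j$ at $p$. Monotonicity gives $a^j\ge0$, and $W_t^j(a^j)=K_t^j(p)-pa^j$. This proves (10). The solutions of (10) form a compact-valued correspondence with closed graph, so they can be selected measurably.

The agent starts with $a_1=0$ and balance $W_1(0)=K_1(1)$. Before the draw in Round $t$, he applies (10) at $a_t$ and takes the contingent balances $W_t^j(a^j)$. After the draw $J_t=j$, he picks a lottery $z_t$ as in (5), for game $j$ and with $W_t^j(a^j)$ on the right. He then sets

$$a_{t+1}=a^j+\theta_t(z_t)-g_t^j(\theta_t).$$

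As in Section 2.2, his balance stays at least $W_{t+1}(a_{t+1})$, and $a_{t+1}\ge0$.

Replacing $a_t$ by $a^{J_t}$ preserves its expectation. Hence the agent's expected utility is $\mathrm{FB}(F)+\mathbb Ea_{T+1}\ge\mathrm{FB}(F)$, and a best response does at least as well. Under any strategy, the balance plus the charges so far is a supermartingale, and the balance is nonnegative. So the expected cost, and therefore the regret, is at most $K_1(1)$.

**Lower bound.** Start from $p_0=1$. Given the past and $J_t=j$, draw $p_t$ from a maximizer in (3) for $f=k_t^j+K_{t+1}$ and $p=p_{t-1}$. Let the node $N_t$ record $(J_s,p_s)_{s\le t}$. Then

$$\mathbb E[p_t\mid N_{t-1},J_t]\le p_{t-1},\qquad\mathbb E\sum_tk_t^{J_t}(p_t)=K_1(1).$$

Perturb this tree as in Step 1 of Lemma 3. In Step 2, first draw $J_t$ independently of the past, and then use the same transitions conditionally on $J_t$, with $\bar p=\mathbb E[p_t\mid N_{t-1},J_t]$.

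Independence gives $\Pr(I_{t-1}=1\mid N_{t-1},J_t)=p_{t-1}$, so the same calculation proves (7). The public draws have their prescribed law. Step 3 applies unchanged, because $N_t$ includes the public history and $\hat\omega_t$ is still a function of $(N_t,\xi)$. The minimax regret is therefore at least $K_1(1)$.

**Resource allocation.** Since $\operatorname{env}f\ge f$, recursion (9) gives $K_1(1)\ge K_1(p)\ge T\,\mathbb E[\min\{p,c\}-pc]$ for every $p\in[0,1]$. Hence $K_1(1)\ge T\kappa$.

For the other direction, we show by backward induction that

$$K_t(p)\le(T-t+1)\kappa+p\qquad\text{on }[0,1].$$

This holds for $t=T+1$. By (8), the function $k_t^j(p)+p$ is concave and nondecreasing. The bound at $t+1$ therefore implies $K_t^j(p)\le k_t^j(p)+p+(T-t)\kappa$. Averaging over $j$ gives the bound at $t$. In particular, $K_1(1)\le T\kappa+1$.

The function in (8) has its unique maximum at the cost. Thus $\kappa<\mathbb E[c(1-c)]$ unless the cost is constant.

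Finally, offering the budget $c(1-c)$ separately in each round with cost $c$ guarantees regret at most $T\,\mathbb E[c(1-c)]$. Conversely, fix any cost-contingent menu and any $\delta>0$. As in Theorem 4, for each cost $c$ there is a shock $\theta(c)$ at which the menu has regret at least $c(1-c)-\delta$. The process $\theta_t=\theta(c_t)$ then forces regret at least $T(\mathbb E[c(1-c)]-\delta)$.

Under this process the pairs $(c_t,\theta_t)$ are i.i.d., and a principal who knows their law attains the first best. So the lower bound for repeated menus holds in the i.i.d. model under either benchmark, as does the upper bound $T\kappa+1$ for the insured budget. $\square$
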